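# Lower Bounds for Solving Büchi Games by Trap Removal with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms of Chatterjee, Henzinger and Piterman solve a Büchi game with $n$ states and $m$ edges by repeatedly finding a trap and removing its attractor. We prove two unconditional lower bounds for randomized algorithms of this form that carry at most $s$ bits between iterations, apart from a record of what was removed. Only probes to the game graph are counted.

First, if probes read successor lists, then $\Omega(nm/(s+\log n))$ probes are needed, for every outdegree $2\le\delta\le n/8$ and $s\le n/2000$. For constant outdegree and $s=O(\log n)$, this matches the known $O(n^2/\log n)$ bound.

Second, if probes also read predecessor lists, then $\Omega(n^2/((s+1)\log^5 n))$ probes are needed, for $s$ up to a constant times $n/\log^4 n$. This holds for outdegree 2 and traps of $O(\log^2 n)$ states, and it is tight up to a polylogarithmic factor. The bounds do not apply to algorithms with unrestricted memory.

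## 1 Introduction

In a Büchi game two players move a token through a directed graph with $n$ states and $m$ edges, and player 1 tries to visit a set $B$ infinitely often. A *trap* is a nonempty set of states outside $B$ in which player 2 can keep the token. The classical algorithm finds a trap, removes the states from which player 2 can force the token into it, and repeats. It takes time $O(nm)$.

Faster algorithms have kept this loop and changed the search for the trap. Chatterjee, Jurdziński and Henzinger [7] search forward from the states that have just lost an edge, and obtain time $O(n^2/\log n)$ for constant outdegree. Chatterjee, Henzinger and Piterman [6] extend this to time $O(nm\log\delta/\log n)$ for outdegree $\delta$. They also give an alternative algorithm, which maintains a set of candidate states and searches backward from it, and they dovetail it with the classical one. Chatterjee and Henzinger [4] later obtained time $O(n^2)$ for all graphs. For constant outdegree we know of no published improvement on $O(n^2/\log n)$.

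In Markov decision processes with Büchi objectives, the same kind of forward search gives time $O(m\sqrt m)$ [5,7]. One may therefore hope that a better forward search, a better candidate set, or a better combination of the two directions would save a polynomial factor in games too. We show that they cannot, unless the algorithm also remembers polynomially many bits between iterations.

In our model each iteration must name a trap, and pays only for its probes to the graph. The removal history and a much stronger candidate set than that of [6] are supplied for free. Beyond this, at most $s$ bits pass from one iteration to the next. All algorithms of [6] fit the model with $s=0$.

First, in Section 3 we consider probes to successor lists. For $2\le\delta\le n/8$ and $s\le n/2000$, we show that $\Omega(nm/(s+\log n))$ probes are needed. Among such algorithms with $s=O(\log n)$, the bound of [6] is thus optimal for constant $\delta$, and within a factor $O(\log\delta)$ of optimal in general.

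Second, in Section 4 we allow probes in both directions, which is our main result. For $s$ up to a constant times $n/\log^4 n$, we construct games of outdegree 2 that need $\Omega(n^2/((s+1)\log^5n))$ probes. In these games every trap has $O(\log^2 n)$ states, and the algorithm can even be told one of them. We also show that $O(n^2\log n/(s+\log n))$ probes always suffice for $s\le n$. So the restriction on memory is necessary, and our results are not lower bounds on the time complexity of Büchi games as such. In particular, they do not cover progress-measure algorithms, which store a rank for every state.

We know of no earlier lower bound for this class of algorithms. Parys [10] gives an $\Omega(n^2/\log n)$ query bound for nested fixpoints of an arbitrary black-box monotone function. It does not apply to game graphs, whose one-step function can be learned with $O(n)$ such queries [9]. The conditional lower bounds of [3] concern conjunctions of many Büchi objectives.

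Some of our ingredients are borrowed. The chain in which each trap releases the next follows the example in [6]. Random layered graphs as decoys appear in lower bounds for finding directed cycles [1,8]. Cutting a run into blocks and guessing the memory at the start of each is the method of Borodin and Cook [2]. The main new ingredient is a two-dimensional variant of the butterfly network, in which many hidden traps can be removed one after another without disturbing each other.

## 2 Definitions

**Game graphs.** A *game* $G$ consists of a directed graph $(S,E)$, a partition $(S_1,S_2)$ of $S$ into player 1 and player 2 states, and a set $B\subseteq S$ of Büchi states. Each state has a nonempty ordered list of successors. We write $G-X$ for the restriction of $G$ to $S\setminus X$. Logarithms are binary, and $n$ is sufficiently large throughout.

**Closed sets and attractors.** A set $U$ is *closed* if every player 1 state in $U$ has all its successors in $U$, and every player 2 state in $U$ has some successor in $U$. A *trap* is a nonempty closed set disjoint from $B$.

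The attractor $\mathit{Attr}_p(U,G)$ of player $p$ is the union of its *levels* $R_0=U\subseteq R_1\subseteq\cdots$. The level $R_{t+1}$ adds to $R_t$ the states of player $p$ with some successor in $R_t$, and the opponent's states with all successors in $R_t$. The following standard facts are immediate from the definitions.

**Proposition 1.** *Let $X$ be closed with $X=\mathit{Attr}_2(X,G)$, and let $U\subseteq S\setminus X$. Then $U$ is closed in $G-X$ if and only if $X\cup U$ is closed in $G$. Moreover, $X\cup\mathit{Attr}_2(U,G-X)=\mathit{Attr}_2(X\cup U,G)$.*

**Peeling algorithms.** A *peeling algorithm* starts with $G_1=G$. In iteration $j$ it either stops or names a set $U$ of states of $G_j$. In the latter case $W_j=\mathit{Attr}_2(U,G_j)$ is removed, and $G_{j+1}=G_j-W_j$. A run is *correct* if every named set is a trap of the current game and the run stops only when no trap is left. The states that remain are then the winning states of player 1.

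At the start of iteration $j$ the algorithm receives the following for free:

- (F1) the number $j$, the sets $S_1,S_2,B$, and all outdegrees in $G$;
- (F2) for each $i<j$, the set $W_i$ and the edges from $G_{i+1}$ into $W_i$, with their positions in the successor lists;
- (F3) the levels $R_0,\dots,R_{\lfloor n/3\rfloor}$ of the player 1 attractor of the Büchi states in $G_j$.

Further information is obtained by *probes*, of which we consider two kinds.

- A *forward algorithm* reads one entry of one successor list of $G$ per probe.
- A *two-way algorithm* reads all incoming and outgoing edges of one state of $G$ per probe. It also receives for free all indegrees and all edges incident to removed states.

Any state may be probed. Time and space within an iteration are unlimited, and all iterations share a random string. The algorithm has *memory $s$* if the only other information passed from one iteration to the next is a string of $s$ bits.

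The classical and the improved algorithm of [6] are forward algorithms with memory 0. Indeed, a classical iteration can be simulated by reading the current edges, and (F2) supplies the starting points of the forward search. The alternative and dovetailed algorithms are two-way algorithms with memory 0, since their candidate set is the complement of $R_1$. In each case the number of probes is at most a constant times the running time. On graphs of outdegree 2, the algorithm of [4] performs classical iterations.

**Lower bounds.** An algorithm *needs $T$ probes* on a random game if the probability of a correct run with fewer than $T$ probes is at most $1/8$. If it is correct with probability at least $2/3$ on every game, it then makes at least $T/2$ probes in expectation on some game.

A block of consecutive iterations is *$Q$-cheap* if the run is correct up to the end of the block and makes at most $Q$ probes within it.

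**Proposition 2.** *Suppose every correct run contains $b$ fixed disjoint blocks, each of which is $Q$-cheap with probability at most $1/16$. Then the algorithm needs $bQ/2$ probes.*

*Proof.* In a correct run with fewer than $bQ/2$ probes, at least half the blocks are $Q$-cheap. By Markov's inequality this has probability at most $1/8$. ∎

**The frame.** All our games are completed in the same way. We first specify a graph with player 1 states $\alpha_1,\dots,\alpha_M$, called *anchors*, and with some edges to an *exit* $z$. For $2\le j\le M$ we then add a player 2 state $\gamma_j$, a state $\beta_j$, and the edges
$$\alpha_j\to\gamma_j,\qquad \gamma_j\to z,\qquad \gamma_j\to\beta_j,\qquad \beta_j\to\alpha_{j-1}.$$
Finally we add an *exit path* $z=z_D\to z_{D-1}\to\dots\to z_0$ with a loop at $z_0$, and set $B=\{z_0,\beta_2,\dots,\beta_M\}$. States whose owner is not specified belong to player 1. There will be at most $n/2$ states off the exit path, and we choose $D\ge n/3$ so that there are exactly $n$ states.

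The exit path is never removed in a correct run. The only predecessor of $\beta_j$ is $\gamma_j$, from which player 2 can move to $z$. Hence for $t\le D$ the level $R_t$ consists of the current Büchi states and $z_1,\dots,z_t$. In our games, (F3) is therefore determined by (F1) and (F2).

## 3 Lower Bound for Forward Search

**Informal description of the construction.** Each anchor lies on a hidden cycle. At each step along the cycle, player 2 may also enter a random layered graph of decoys, from which there is no return. Seen in the forward direction, the cycle and the decoys look almost the same. An algorithm that reads only a small constant fraction of the graph is therefore exponentially unlikely to find the whole cycle.

**The construction.** Let $2\le\delta\le n/8$ and $0\le s\le n/2000$. Put
$$L=4(s+\lceil\log n\rceil)+32,\qquad N=\lfloor n/(8L)\rfloor\ge 40,\qquad M=\lfloor N/2\rfloor .$$
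There are $L$ *layers*, each consisting of two *halves* of $N$ player 2 states. Independently in each layer $t$, choose distinct states $p_1(t),\dots,p_M(t)$ uniformly at random. The other states of the layers are *decoys*. There are also $M$ anchors and $\delta$ *fillers* $f_1,\dots,f_\delta$. The edges are as follows.

1. A state $x$ in a layer $t<L$ has two *live* successors, one in each half of layer $t+1$. If $x=p_j(t)$, then one of them is $p_j(t+1)$. Every other live successor is an independent, uniformly random decoy in its half.
2. The successor list of such a state is $(f_1,\dots,f_\delta)$, with two entries overwritten by the live successors. The ordered pair of their positions is chosen uniformly and independently.
3. There are edges $\alpha_j\to p_j(1)$ and $p_j(L)\to\alpha_j$. The fillers and the decoys of layer $L$ have the single successor $z$.

We add the frame. There are at most $2NL+\delta+3M\le n/2$ states off the exit path. The outdegree is $\delta$, and $m=\Theta(n\delta)$.

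**Lemma 1.** *In iteration $j\le M$ of a run that is correct so far, the only trap is $C_j=\{\alpha_j,p_j(1),\dots,p_j(L)\}$. For $j<M$ its player 2 attractor is $C_j\cup\{\beta_{j+1},\gamma_{j+1}\}$.*

*Proof.* We use induction on $j$. Every play from a decoy, a filler or the exit path reaches $z_0$, so these states lie in no trap. For $i>j$ the state $\gamma_i$ is still present, and its successors $z$ and $\beta_i$ lie in no trap. This excludes in turn $\gamma_i,\alpha_i,p_i(L),\dots,p_i(1)$. Thus every trap is contained in $C_j$.

Since $\gamma_j$ is absent, $C_j$ is a trap. It induces a simple cycle, so no proper subset is a trap. For $j<M$, the only edge entering $C_j$ comes from $\beta_{j+1}$. The attractor adds $\beta_{j+1}$ and $\gamma_{j+1}$, but not the player 1 state $\alpha_{j+1}$. ∎

**Work analysis.** By Lemma 1, the free information in iteration $j$ depends only on $p_1,\dots,p_{j-1}$. To *open* a state means to learn its two live successors.

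**Lemma 2.** *Condition on all paths $p_i$ with $i\ne j$, and on $p_j(1)$ and $p_j(L)$. A deterministic procedure that opens at most $NL/40$ states guesses $p_j$ with probability at most $2^{-s}/32$.*

*Proof.* Let the procedure finish by opening the first $L-1$ states of its guess. It then opens at most $q=NL/20$ states, because $N\ge40$.

For a half $H$, let $H^\circ$ be the set of its states that lie on no $p_i$ with $i\neq j$. Then $N/2+1\le|H^\circ|\le N$. We compare the true distribution with a distribution $\Pr_0$ in which $p_j$ is not planted. Under $\Pr_0$, each live edge into $H$ that is not an edge of one of the fixed paths has an independent uniform endpoint in $H^\circ$.

Let $\tau$ be a transcript with guess $\pi$ such that $\Pr[\tau,\ p_j=\pi]>0$. We have
$$\Pr[p_j=\pi]=(2N-M+1)^{-(L-2)}\le(3N/2)^{-(L-2)} .$$
The transcript contains the $L-1$ edges of $\pi$. Each has probability 1 given $p_j=\pi$, and probability at least $1/N$ under $\Pr_0$.

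The transcript contains at most $2q$ other random edges. Each has probability at most $1/(|H^\circ|-1)$ given $p_j=\pi$, and probability $1/|H^\circ|$ under $\Pr_0$. The ratio is at most $1+2/N$. By independence,
$$\Pr[\tau,\ p_j=\pi]\le {\Pr}_0[\tau]\cdot N\,(2/3)^{L-2}\,e^{4q/N}.$$
We sum over $\tau$ and use $\frac23e^{1/5}<2^{-1/4}$. The success probability is at most $\frac94N2^{-L/4}\le 2^{-s}/32$. ∎

**Lemma 3.** *Let $Q=\lfloor\delta NL/1000\rfloor$. For a forward algorithm with memory $s$, each iteration $j\le M$ is $Q$-cheap with probability at most $1/16$.*

*Proof.* Fix the random string and a memory content $\mu\in\{0,1\}^s$. Run iteration $j$ from $\mu$, with the free information of a correct run, for at most $Q$ probes. Call a state of a layer $t<L$ *touched* if a probe returns one of its live entries.

We first bound the number of touched states. Condition on everything except the positions of the live entries. At most $2Q/\delta\le NL/500$ states receive $\delta/2$ or more probes. A probe to an untouched state with fewer than $\delta/2$ earlier probes touches it with conditional probability at most $4/\delta$.

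The number $Z$ of states touched by such probes is therefore dominated by a binomial variable of mean at most $NL/250$. The Chernoff bound gives
$$\Pr[Z\ge NL/50]\le(e/5)^{NL/50}\le2^{-s}/32 .$$
Outside this event, at most $NL/500+NL/50\le NL/40$ states are touched.

Now condition instead on the positions and on the data fixed in Lemma 2. The free information is then fixed, and all probes can be answered by opening the touched states. By Lemma 2, the probability of naming $C_j$ after touching at most $NL/40$ states is at most $2^{-s}/32$.

Hence the iteration succeeds from $\mu$ with probability at most $2^{-s}/16$. The claim follows by summing over the $2^s$ values of $\mu$. ∎

We have $MQ/2=\Omega(\delta N^2L)=\Omega(nm/L)$. Lemma 3 and Proposition 2 give the first result.

**Theorem 1 (Forward algorithms).** *Let $2\le\delta\le n/8$ and $0\le s\le n/2000$. There is a random game with $n$ states, outdegree $\delta$ and $m=\Theta(n\delta)$ edges on which every forward algorithm with memory $s$ needs*
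$$\Omega\!\left(\frac{nm}{s+\log n}\right)$$
*probes.*

Theorem 1 leaves a factor $\log\delta$ between the lower bound and the upper bound of [6]. The algorithms of [6] themselves do incur this factor.

**Example 1.** Let $2\le\delta\le n/16$. Take a tree of player 2 states with $\lfloor n/16\rfloor$ leaves, between 2 and $\delta$ children per inner state, and height $h=O(\log n/\log\delta)$. Give each leaf edges to all $\delta$ fillers. Put each of $M=\lfloor n/(4h+32)\rfloor$ anchors on its own cycle of length $h+6$. The state after the anchor belongs to player 2 and has a second edge to the root of the tree. Add the frame.

As in Lemma 1, the cycles are removed one at a time. A breadth-first search from $\alpha_j$ scans the $\Theta(m)$ edges out of the leaves before it closes the cycle. The search of [6] has only $2m/\log n$ steps, so it fails, and a classical iteration follows. With the usual attractor computation, both the classical and the alternative iteration scan all edges into the fillers. Thus all three algorithms of [6], and their dovetailing, take time $\Omega(Mm)=\Omega(nm\log\delta/\log n)$. ∎

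## 4 Lower Bound for Forward and Backward Search

The games of Section 3 are easy for two-way algorithms, which can walk backward around each cycle. Giving the cycle extra player 2 predecessors as decoys does not help, because they would be removed together with it. We need a different construction.

**Informal description of the construction.** We use a fixed network that the algorithm may know in full. It contains many triangular patterns, called pyramids, each with one root and $k\approx\log n$ leaves. The root says almost nothing about the location of any leaf.

We plant many pyramids by secretly marking their leaves. In the game, player 1 chooses a direction in the triangle, and player 2 chooses a neighbour in that direction. To avoid the exit, player 2 must keep to marked leaves.

The important property is that two children, one in each downward direction, determine their parent. If the planted pyramids stay slightly apart, this prevents pieces of different pyramids, removed or not, from combining into an unintended trap. Every iteration must therefore find the marked leaves of one new pyramid.

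### 4.1 The construction

Let $k$ be the largest integer with $14k^22^k\le n$, and put
$$N=2^k=\Theta(n/\log^2n),\qquad M=\lfloor N/(8k^2)\rfloor=\Theta(n/\log^4 n).$$

**Nodes.** A *node* is a pair $(I,x)$ of an integer interval $I=[a,b]$, with $1\le a\le b\le k$, and a word $x\in\{0,1\}^k$. It is a *root* if $I=[1,k]$, a *leaf* if $a=b$, and *inner* if $a<b$.

Suppose $I$ is obtained from $J$ by deleting an endpoint $c$. Then $(I,x)$ and $(J,y)$ are *adjacent* if $x$ and $y$ agree outside coordinate $c$. For a node with interval $[a,b]$ we name the following adjacent nodes.

- If it is inner, its two *left children* have interval $[a+1,b]$, and its two *right children* have interval $[a,b-1]$.
- If it is not a root, its two *parents* have interval $[a-1,b]$ when $a>1$, and $[1,b+1]$ when $a=1$.

**Pyramids.** A *pyramid* is a triple $P=(u,v,w)$ of words in $\{0,1\}^k$. It has one node $(I,P(I))$ for each interval $I$, where
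$$P([a,b])=u_1\cdots u_{a-1}\;v_a\cdots v_b\;w_{b+1}\cdots w_k .$$
Two nodes of $P$ whose intervals differ by one endpoint are adjacent.

Two pyramids $P$ and $P'$ *clash* if, for some interval $[a,b]$, the words $P([a,b])$ and $P'([a,b])$ agree outside the coordinates $a$ and $b$. If $P$ is uniformly random, then each $P(I)$ is uniform. So $P$ clashes with a fixed pyramid with probability at most $4k^2/N$, and
$$\Pr[P\text{ clashes with one of at most }M\text{ fixed pyramids}]\le 1/2. \tag{1}$$

Choose $(P_1,\dots,P_M)$ uniformly among the sequences in which no two pyramids clash. Such sequences exist by (1). Let $K_j$ be the set of nodes of $P_j$, and let $K_{\le j}=K_1\cup\dots\cup K_j$. The sets $K_j$ are disjoint, and their elements are called *planted*.

**The game.** Every node $\nu$ is a player 1 state. The other states and the edges are as follows.

1. If $\nu$ is not a root, it has an edge to a player 2 state $\mathit{up}(\nu)$, whose successors are the two parents of $\nu$.
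2. If $\nu$ is inner, it has an edge to a player 1 state $\mathit{down}(\nu)$, whose successors are two player 2 states $\mathit{left}(\nu)$ and $\mathit{right}(\nu)$. Their successors are the two left children and the two right children of $\nu$, respectively.
3. If $\nu$ is a leaf, there are states $(\nu,t,e)$ for $0\le t\le k$ and $e\in\{0,1\}$, and *switch bits* $\kappa(\nu,1),\dots,\kappa(\nu,k)$. The edges are
$$\nu\to(\nu,0,0),\qquad(\nu,t-1,e)\to(\nu,t,e\oplus\kappa(\nu,t)),\qquad(\nu,k,1)\to\nu,\qquad(\nu,k,0)\to z .$$

The switch bits of a leaf are uniform, subject to having odd parity if the leaf is planted and even parity otherwise. Given the pyramids, different leaves are independent. The states in item 3 form two disjoint paths, called *rails*. The rail from $(\nu,0,0)$ leads back to $\nu$ if $\nu$ is planted, and to $z$ otherwise.

We take the root of $P_j$ as the anchor $\alpha_j$ and add the frame. The outdegree is 2. The number of states off the exit path is at most
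$$\tfrac52k(k+1)N+2k(k+1)N+2M\le7k^2N\le n/2 .$$

### 4.2 Correctness arguments

We show that every correct run removes the pyramids in order, whichever traps it names.

**Lemma 4.** *(a) Adjacent planted nodes belong to the same pyramid. (b) If a node has a planted left child and a planted right child, then all three nodes lie in the same set $K_i$.*

*Proof.* (a) Let the nodes be $(J,P_i(J))$ and $(I,P_j(I))$, where $I$ is $J$ without its endpoint $c$. Outside coordinate $c$, the word $P_j(I)$ agrees with both $P_i(J)$ and $P_j(J)$. This is a clash unless $i=j$.

(b) Let the node be $([a,b],x)$, with a left child in $K_i$ and a right child in $K_j$. Then $x$ agrees with $P_i([a,b])$ outside $a$, and with $P_j([a,b])$ outside $b$. This is a clash unless $i=j$. Since $a\ne b$, we conclude that $x=P_i([a,b])$. ∎

**Lemma 5.** *Let $Y$ be closed in $G$, with $z\notin Y$. Then the nodes in $Y$ form a union of sets $K_i$. If $K_i\subseteq Y$ and $i\ge2$, then $\beta_i\in Y$.*

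*Proof.* We first show that every node $\nu\in Y$ is planted, by induction on the length of its interval. If $\nu$ is a leaf, then $Y$ contains the rail from $(\nu,0,0)$ and the state to which it leads. This state is not $z$, so $\nu$ is planted. If $\nu$ is inner, then $Y$ contains a left and a right child of $\nu$. They are planted by induction, and Lemma 4(b) applies.

Suppose $Y$ contains a node of $K_i$. Unless this node is a root, $Y$ contains one of its parents, which lies in $K_i$ by Lemma 4(a). Repeating the argument gives $\alpha_i\in Y$.

In the same way, each inner node of $K_i\cap Y$ has a left and a right child in $K_i\cap Y$. Every interval arises from $[1,k]$ by deleting endpoints, so $K_i\subseteq Y$. Finally, for $i\ge2$, from $\alpha_i\in Y$ we get $\gamma_i\in Y$, and then $\beta_i\in Y$ because $z\notin Y$. ∎

For $0\le j\le M$ let $X_j=\mathit{Attr}_2(K_{\le j},G)$.

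**Lemma 6.** *The set $X_j$ is closed, and it consists of:*

1. *the nodes in $K_{\le j}$ and their down-states;*
2. *the up-, left- and right-states that have a successor in $K_{\le j}$;*
3. *for each leaf $\nu\in K_{\le j}$, the rail that leads to $\nu$;*
4. *the states $\beta_i$ and $\gamma_i$ for $2\le i\le\min(j+1,M)$.*

*Proof.* From each listed state player 2 can force a visit to $K_{\le j}$. We check that the attractor adds nothing to the list.

- If both successors of $\mathit{down}(\nu)$ are listed, then $\nu\in K_{\le j}$ by Lemma 4(b).
- If all successors of a node $\nu$ are listed, then $\mathit{down}(\nu)$ or $(\nu,0,0)$ is listed, so again $\nu\in K_{\le j}$.
- A state of any other kind is itself listed as soon as it has a listed successor.

Thus the list equals $X_j$. All successors of a node in $K_{\le j}$ are listed. Every other state of $X_j$ satisfies the closure condition because it was added by the attractor. So $X_j$ is closed. ∎

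**Lemma 7.** *Let $1\le j\le M$ and $G_j=G-X_{j-1}$. Then $G_j$ has a trap. For every trap $U$ of $G_j$, the set of nodes in $U$ is $K_j$, and $X_{j-1}\cup\mathit{Attr}_2(U,G_j)=X_j$.*

*Proof.* Delete $\beta_{j+1}$ and $\gamma_{j+1}$ from $X_j$ if $j<M$. The resulting set is closed, contains $X_{j-1}$ and $K_j$, and has the same Büchi states as $X_{j-1}$. By Proposition 1, its part outside $X_{j-1}$ is a trap of $G_j$.

Let $U$ be any trap of $G_j$. Then $Y=X_{j-1}\cup U$ is closed in $G$. It does not contain $z_0$, so it avoids the exit path. It also contains no $\beta_i$ with $i>j$. By Lemma 5, the set of nodes in $U$ is either empty or $K_j$.

Every cycle of $G$ other than the loop at $z_0$ passes through a node. By keeping the token in $U$, player 2 therefore forces a visit to a node of $U$ in $G_j$. Hence $K_j\subseteq U\subseteq\mathit{Attr}_2(K_j,G_j)$, and the last claim follows from Proposition 1. ∎

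By induction, every correct run has $W_j=X_j\setminus X_{j-1}$ for $j\le M$. The same argument shows that $G-X_M$ has no trap. Each node has $O(1)$ predecessors, so Lemma 6 gives $|W_j|=O(k^2)$.

It also follows that the free information in iteration $j$ is determined by the anchors, the pyramids $P_1,\dots,P_{j-1}$, and the switch bits of their leaves.

### 4.3 Work analysis

We reduce a block of iterations to the following search problem. There are $r$ independent uniform pyramids, and a searcher is told their roots. A *test* names a leaf. It *hits* each of the $r$ pyramids that contains this leaf, and reveals these pyramids completely, with their indices.

**Lemma 8.** *A randomized searcher that makes at most $q\le N/4$ tests hits all $r$ pyramids with probability at most $(4q/N)^r$.*

*Proof.* Fix the roots and the searcher's coins. Given its root, a pyramid contains a given leaf with probability at most $2/N$, because $k-1$ coordinates of $P([a,a])$ are still uniform.

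Condition on the outcome of fewer than $q$ tests. The pyramids that have not been hit remain independent, and each is conditioned only on avoiding the tested leaves. That event has probability at least $1-2q/N\ge1/2$. So the next test hits each of them with probability at most $4/N$, independently.

For fixed $t_1,\dots,t_r\in\{1,\dots,q\}$, the probability that pyramid $i$ is first hit by test $t_i$ for every $i$ is thus at most $(4/N)^r$. There are $q^r$ such sequences. ∎

**Lemma 9.** *Let $r=s+2$, $Q=kN/128$ and $0\le j\le M-r$. For a two-way algorithm with memory $s$, the block of iterations $j+1,\dots,j+r$ is $Q$-cheap with probability at most $1/16$.*

*Proof.* Fix the random string and all pyramids other than $P_{j+1},\dots,P_{j+r}$. For $\mu\in\{0,1\}^s$, start the algorithm in iteration $j+1$ with memory content $\mu$ and the free information of a correct run. Let $\mathcal E_\mu$ be the event that it names $r$ successive traps with at most $Q$ probes in total. If the block is $Q$-cheap, then some $\mathcal E_\mu$ occurs.

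*The simulation.* We turn this execution into a searcher for $P_{j+1},\dots,P_{j+r}$. The searcher knows all anchors, so it knows $G$ except for the switch bits. It draws each bit when it is first needed. The first $k-1$ bits drawn at a leaf are fair coins, and the last is set according to whether the leaf is planted. Since any $k-1$ bits of a leaf are independent and uniform, this gives the correct distribution. The searcher proceeds as follows.

- To supply the free information of iteration $i$, it draws all remaining bits at the leaves of $P_1,\dots,P_{i-1}$. It knows these pyramids, by the third rule below, so no test is needed.
- To answer a probe, it needs at most two bits. If one of them is the last undrawn bit of a leaf, it tests the leaf. The answer and the fixed pyramids tell whether the leaf is planted.
- When the algorithm names a set in iteration $i$, the searcher tests one leaf of that set. It gives up if there is no leaf or if the test does not hit $P_i$. Otherwise it now knows $P_i$.

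The searcher also gives up if two anchors coincide, or if the algorithm stops or exceeds $Q$ probes.

A leaf is tested under the second rule only when all its $k$ bits are drawn for probes. Hence the number of tests is at most
$$2Q/k+r\le N/64+M\le N/32 .$$
If no two pyramids clash, the simulation is faithful as long as the named sets are traps. By Lemma 7, a trap in iteration $i$ contains a leaf, and all its leaves belong to $P_i$. So whenever $\mathcal E_\mu$ occurs, the searcher hits all $r$ pyramids.

*The probability.* For independent uniform pyramids, Lemma 8 bounds the searcher's success probability by $8^{-r}$. The true distribution of $P_{j+1},\dots,P_{j+r}$ is the independent one, conditioned on the whole sequence having no clash. Applying (1) to the $r$ pyramids in turn shows that this condition has probability at least $2^{-r}$. Thus $\Pr[\mathcal E_\mu]\le4^{-r}$. Summing over $\mu$ gives $2^s\,4^{-s-2}\le1/16$. ∎

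For $s+2\le M$ there are $\lfloor M/(s+2)\rfloor$ disjoint blocks, and $MQ=\Theta(N^2/k)=\Theta(n^2/\log^5n)$. Lemma 9 and Proposition 2 give the main result.

**Theorem 2 (Two-way algorithms).** *There is a constant $c>0$ such that, for every sufficiently large $n$, some random game with $n$ states and outdegree 2 has the following properties.*

1. *In every correct run, each trap and each removed set has $O(\log^2n)$ states.*
2. *For $0\le s\le cn/\log^4n$, every two-way algorithm with memory $s$ needs*
$$\Omega\!\left(\frac{n^2}{(s+1)\log^5n}\right)$$
*probes.*

The dependence on $s$ is optimal up to logarithmic factors.

**Proposition 3.** *For $0\le s\le n$, there is a deterministic two-way algorithm with memory $s$ that solves every game with $O(n^2\log n/(s+\log n))$ probes.*

*Proof.* The memory can hold a list of sets of total size $b=\lfloor s/(\lceil\log n\rceil+2)\rfloor$. If the list is nonempty, the algorithm names its first set and deletes that set from the list.

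Otherwise it probes all $n$ states and computes the remaining traps of the classical algorithm. It stops if there are none. If there are some, it names the first and stores the longest initial segment of the others that fits.

Consider a complete scan other than the first and the last. The sets stored at the previous scan and the set named at this one together contain more than $b$ states. Hence there are at most $n/(b+1)+2$ scans. ∎

**Remark 1.** Proposition 3 bounds probes only, and gives no improvement in running time. For $s=0$ and outdegree 2, the optimal number of forward probes is $\Theta(n^2/\log n)$, by Theorem 1 and [6]. The optimal number of two-way probes lies between $\Omega(n^2/\log^5n)$ and $O(n^2/\log n)$, and we have not determined the power of the logarithm. For fixed $0<\varepsilon<1$, a peeling algorithm that makes $O(n^{2-\varepsilon})$ probes must carry $\Omega(n^\varepsilon/\log^5n)$ bits between iterations, in addition to the free information.
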